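\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\exsp}{\mathrm{ex}_{\mathrm{sp}}}
\newcommand{\Var}{\mathrm{Var}}
\numberwithin{equation}{section}

\title{Can a Sparse Saddle Point Overfit?\\ From Zero Duality Gap to Dimension-Free Risk Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse saddle point certifies that a $k$-sparse model is optimal on the training labels. We ask whether it also certifies that the model has not overfitted them. For fixed-design sparse ridge regression, the answer depends on the noise law through its Stein kernel. Suppose the kernel is bounded by $\sigma^2$, as it is for $\mathcal N(0,\sigma^2)$ noise. Then, with probability $1-\delta$, any sparse saddle point has excess risk $O(\sigma^2(k+\ln(1/\delta))/N)$ on $N$ samples. The number of features does not appear, and nothing is assumed about the design or the signal. Boundedness of the kernel is necessary, and its supremum is the exact coefficient of $\ln(1/\delta)/N$. More generally, for every noise law of finite variance and every fixed $k$, we determine the order of the worst-case excess risk of a saddle point. It is $1/N$ for Gaussian noise, $(\ln N)/N$ for Laplace noise, a power of $N$ for Student noise, and constant for discrete noise. When there is no saddle point, we bound the average excess risk of dual iterative hard thresholding using the number of features that it selects infinitely often.
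\end{abstract}

\subparagraph{Key words.} Sparse Duality, Best Subset Selection, Excess Risk, Stein Kernel, Post-Selection Inference.

\section{Introduction}

Searching for the best $k$ of $d$ features has a computational cost and a statistical cost. Given a data matrix $X=[x_1,\dots,x_N]\in\R^{d\times N}$, labels $y\in\R^N$ and $\lambda>0$, consider
\begin{equation}\label{eq:primal}
\min_{\|w\|_0\le k}P_y(w):=\frac1{2N}\|y-X^\top w\|^2+\frac\lambda2\|w\|^2 .
\end{equation}
This problem is NP-hard. Moreover, its solution has had $\binom dk$ chances to fit the noise, and its excess risk can be of order $k\ln(d/k)/N$. A support fixed in advance would cost only $k/N$.

Liu, Yuan, Wang, Liu and Metaxas~\cite{diht} approached the computational cost through the concave dual
\[
D_y(\alpha)=-\frac1N\Big(\frac12\|\alpha\|^2+y^\top\alpha\Big)-\frac\lambda2\|w(\alpha)\|^2,
\qquad w(\alpha)=\mathrm H_k\Big(-\frac{X\alpha}{\lambda N}\Big),
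\]
where $\mathrm H_k$ keeps $k$ entries of largest magnitude. A $k$-sparse $\bar w$ and a vector $\bar\alpha$ form a \emph{sparse saddle point} when $P_y(\bar w)=D_y(\bar\alpha)$. Equivalently, for some way of breaking ties,
\begin{equation}\label{eq:kkt}
\bar\alpha=X^\top\bar w-y,\qquad \bar w=w(\bar\alpha).
\end{equation}
Such a pair need not exist. When it does, it is easy to check, and it proves that $\bar w$ solves~\eqref{eq:primal}.

We ask whether the same certificate removes the statistical cost. The question is prompted by~\eqref{eq:kkt}: at a saddle point, the selected support can be read off from the residual. Different supports therefore occupy essentially disjoint regions of residual space. They compete for volume, which suggests that a union bound over supports is unnecessary. Whether this is so depends on how the noise law is spread over the line, and we determine the dependence.

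\medskip\noindent\textbf{Overview of our contribution.} Our upper bounds hold for every design, every number of features and every mean of the labels.
\begin{itemize}
\item \emph{The rate for every noise law.} The worst-case expected excess risk of a saddle point lies between $c\,\Psi_\nu(1/N)$ and $7\,\Psi_\nu(k/N)$, where $c$ is an absolute constant and $\Psi_\nu$ is an explicit function of the noise law $\nu$ (Theorem~\ref{thm:rate}). This gives necessary and sufficient conditions for consistency and for the rate $1/N$ (Corollary~\ref{cor:iff}).
\item \emph{A sharp tail bound.} For a bounded Stein kernel we prove an exponential tail with the optimal exponent (Theorem~\ref{thm:tail}). We also obtain a confidence region on the selected support with no multiplicity correction (Corollary~\ref{cor:posi}).
\item \emph{A guarantee without strong duality.} For the dual iterative hard thresholding (DIHT) algorithm of~\cite{diht}, the number of recurrent features takes the place of $k$ (Theorem~\ref{thm:diht}).
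\end{itemize}

\noindent\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean and $a_+=\max\{a,0\}$. A \emph{feature} is a row of $X$, viewed as a vector in $\R^N$. For $S\subseteq\{1,\dots,d\}$, the matrix $X_S$ consists of the rows in $S$, and $\Pi_S$ is the orthogonal projection onto their span.

\medskip\noindent\textbf{Organization.} Earlier work is discussed in \S\ref{sec:related}. The risk theory is stated in \S\ref{sec:theory} and extended to DIHT in \S\ref{sec:diht}. Examples follow in \S\ref{sec:examples} and open questions in \S\ref{sec:conclusion}. Appendix~\ref{app} contains the proofs.

\section{Related Work}\label{sec:related}

The dual of~\cite{diht} has the same value as the Boolean relaxation of Pilanci, Wainwright and El Ghaoui~\cite{pwe}. That relaxation amounts to penalizing the squared $k$-support norm~\cite{afs}. The exactness results of~\cite{pwe} start from assumptions on the design and the signal, and conclude that a certificate exists. We start from the certificate. Later work bounds the gap of this and stronger relaxations, or rounds their solutions~\cite{askari,cifuentes,yi}. Those bounds concern the training objective, and a small gap does not by itself prevent overfitting (\S\ref{sec:examples}).

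The tendency of best subset selection to overfit is studied in~\cite{mrd}. The factor $\ln(d/k)$ cannot be removed from unconditional risk bounds~\cite{rwy}. For primal hard thresholding with random design, Yuan and Li~\cite{yuanli} obtain the rate $\tilde O(k(\ln^3N+\ln d)/N)$ under restricted strong convexity and a strong-signal condition. They also obtain $\tilde O(\sqrt{(\ln N)/N})$ when the population iteration is stable. These hypotheses concern the unknown population risk, whereas~\eqref{eq:kkt} is checked on the data. Confidence statements that are valid after arbitrary selection of $k$ features~\cite{berk} need a multiplier as large as $\sqrt{k\ln(d/k)}$ in the worst case~\cite{bbn}.

The closest ideas come from the theory of degrees of freedom. Stein's formula~\cite{stein} equates the expected optimism of a Lipschitz fit with its expected divergence. Tibshirani~\cite{tibs} studies the extra degrees of freedom created by the jumps of subset selection. Bellec and Zhang~\cite{bz} compute the variance in Stein's formula, and Fathi, Goldstein, Reinert and Saumard~\cite{fgrs} extend risk estimation to non-Gaussian noise through Stein kernels. These results involve the divergence averaged over all labels. We know that it is small only on the certified event, which may be rare.

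Our upper bounds use three known tools: the Lipschitz property of convex penalized fits (see, e.g.,~\cite{vdgw}), the nonlinear change of variables for Gaussian measure~\cite{uz}, and moment measures~\cite{cek}, whose connection with Stein kernels is due to Fathi~\cite{fathi}. To our knowledge, the question, the reduction of an arbitrary law to one with bounded kernel, and the matching lower bounds are new.

\section{A Risk Theory for Sparse Saddle Points}\label{sec:theory}

The design $X$ is fixed and $y=m+\xi$, with $m\in\R^N$ arbitrary. The coordinates of $\xi$ are independent. Every noise law is assumed to be centered, with finite positive variance. Up to an additive constant, the expected objective on fresh labels is $P_m$. The \emph{excess risk} of a $k$-sparse vector is therefore
\[
\ex(w)=P_m(w)-\min_{\|w'\|_0\le k}P_m(w').
\]
Put $\exsp=\ex(\bar w)$ if a sparse saddle point $(\bar w,\bar\alpha)$ exists for $y$, and $\exsp=0$ otherwise. By Lemma~\ref{lem:relax} this does not depend on the choice of saddle point. For i.i.d.\ noise with law $\nu$, define
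\[
\mathcal R_\nu(N,k)=\sup_{d,X,m}\E[\exsp].
\]
Rescaling $X$ shows that this supremum does not depend on $\lambda$.

\begin{definition}[Stein Constant and Stein Profile]
Let $\nu$ have distribution function $F$, and put $T(a)=\int_{(a,\infty)}x\,\nu(dx)\ge0$. Define
\[
s(\nu)=\inf\{s>0:\ T\le sF'\text{ a.e.}\},\qquad
\Psi_\nu(\epsilon)=\sup\Big\{\int_ET(a)\,da:\ E\text{ Borel},\ \nu(E)\le\epsilon\Big\}.
\]
Here ``a.e.'' refers to Lebesgue measure, and $\inf\emptyset=\infty$.
\end{definition}

If $\nu$ has a positive density on an interval, then $T/F'$ is its Stein kernel. In that case $s(\nu)$ is the essential supremum of the kernel, and $\Psi_\nu(\epsilon)/\epsilon$ is the average of its top $\epsilon$ fraction under $\nu$. For $\mathcal N(0,\sigma^2)$ the kernel equals $\sigma^2$. Our first result holds for all laws, including those with atoms or heavy tails.

\begin{theorem}[Worst-Case Risk Theorem]\label{thm:rate}
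For every noise law $\nu$ and all $k\ge1$ and $N\ge2k$,
\[
\max\Big\{\frac{\Psi_\nu(1/N)}{3500},\ \frac{k\Var(\nu)}{2N}\Big\}
\ \le\ \mathcal R_\nu(N,k)\ \le\ 7\,\Psi_\nu(k/N)\ \le\ 7k\,\Psi_\nu(1/N).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper} for the upper bounds and Appendix~\ref{app:lower} for the lower bounds.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix $k$ and let $N\to\infty$.
\begin{itemize}
\item[(a)] $\mathcal R_\nu(N,k)\to0$ if and only if $F'>0$ a.e.\ on the convex hull of the support of $\nu$.
\item[(b)] $\mathcal R_\nu(N,k)=O(1/N)$ if and only if $s(\nu)<\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

In case (b) the tail is exponential, and the Stein constant is its exact scale.

\begin{theorem}[Sharp Tail Theorem]\label{thm:tail}
Let $k\ge1$, $\lambda>0$, $\delta\in(0,1)$ and $z=\ln(1/\delta)$.
\begin{itemize}
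\item[(a)] \textbf{Upper bound.} Suppose the law of each $\xi_i$ has Stein constant at most $\sigma^2$. Then, for all $d$, $X$ and $m$,
\[
\PP\Big(\exsp>\frac{\sigma^2}{N}\big(k+\sqrt{2kz}+z\big)\Big)\le\delta .
\]
\item[(b)] \textbf{Lower bound.} Suppose the $\xi_i$ have a common law $\nu$, and let $0<s_0<s(\nu)\le\infty$. For all large $N$ there are $d$, $X$ and $m$ such that $\PP(\exsp>s_0z/N)>\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper} for (a) and Appendix~\ref{app:lower} for (b).
\end{proof}

\begin{remark}
Part (a) bounds the probability that a certificate exists \emph{and} the model is poor. It does not assert that certificates exist, so it is consistent with the minimax bounds of~\cite{rwy}. If a certificate exists with probability $p$, replacing $\delta$ by $p\delta$ gives a bound conditional on its existence.
\end{remark}

\begin{remark}
The proofs of the upper bounds in Theorems~\ref{thm:rate} and~\ref{thm:tail} use only that the loss has the form $\phi(u)-yu$, up to a term free of $u$, with $\phi$ closed, $1$-strongly convex and finite at $0$. For $\gamma$-strongly convex $\phi$, rescaling shows that the same bounds hold after division by $\gamma$. This covers the logistic and Poisson losses with predictions restricted to a bounded interval.
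\end{remark}

The same argument controls the unpenalized refit $\Pi_Sy$ on the selected support.

\begin{corollary}\label{cor:posi}
Under the hypothesis of Theorem~\ref{thm:tail}(a), the following holds with probability at least $1-\delta$. If $(\bar w,\bar\alpha)$ is a sparse saddle point and $\bar w\ne0$ has support $S$, then
\[
\|\Pi_Sy-\Pi_Sm\|\le\Big(1+\frac\lambda{\kappa_S}\Big)\,\sigma\sqrt{k+2\sqrt{kz}+2z},
\]
where $\kappa_S$ is the smallest nonzero eigenvalue of $X_SX_S^\top/N$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Apart from the observable factor $1+\lambda/\kappa_S$, this is the radius that the chi-square bound of Laurent and Massart~\cite{lm} gives for Gaussian noise and a support chosen in advance.

\section{Dual Iterative Hard Thresholding without a Saddle Point}\label{sec:diht}

\subsection{Algorithm}
For problem~\eqref{eq:primal} with step size $N/(t+1)$, DIHT~\cite{diht} starts from $\alpha^{(0)}=0$ and iterates
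\begin{equation}\label{eq:diht}
w^{(t)}=w(\alpha^{(t)}),\qquad
\alpha^{(t+1)}=\alpha^{(t)}+\frac1{t+1}\big(X^\top w^{(t)}-y-\alpha^{(t)}\big),
\end{equation}
with ties broken arbitrarily. Write $\epsilon^{(t)}_{PD}=P_y(w^{(t)})-D_y(\alpha^{(t)})$. The primal guarantees of~\cite{diht} require a saddle point with a positive margin. Without one, the support of $w^{(t)}$ may change forever. Let $K_\infty$ be the number of features that belong to this support for infinitely many $t$.

\subsection{Risk analysis}
The next theorem shows that the statistical cost is governed by $K_\infty$, however many other features the algorithm has examined.

\begin{theorem}\label{thm:diht}
Under the hypothesis of Theorem~\ref{thm:tail}(a), for all $d$, $X$ and $m$, with probability at least $1-\delta$,
\[
\limsup_{M\to\infty}\frac1M\sum_{t<M}\Big(\ex(w^{(t)})-\epsilon^{(t)}_{PD}\Big)
\le\frac{2\sigma^2}{N}\Big(K_\infty\ln2+\ln\frac1\delta\Big).
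\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:diht}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Rates for common noise laws}
The supremum defining $\Psi_\nu$ is attained where $T/F'$ is largest. Theorem~\ref{thm:rate} thus gives the following orders for fixed $k$.

\begin{center}
\begin{tabular}{lll}
\hline
Noise law & $T(a)/F'(a)$ & Order of $\mathcal R_\nu(N,k)$\\
\hline
$\mathcal N(0,\sigma^2)$ & $\sigma^2$ & $1/N$\\
Uniform on $[-1,1]$ & $(1-a^2)/2$ & $1/N$\\
Laplace, density $e^{-|a|}/2$ & $1+|a|$ & $(\ln N)/N$\\
Student, $r>2$ degrees of freedom & $(r+a^2)/(r-1)$ & $N^{-1+2/r}$\\
Density $|a|$ on $[-1,1]$ & $(1-|a|^3)/(3|a|)$ & $N^{-1/2}$\\
Any discrete law & $\infty$ & $1$\\
\hline
\end{tabular}
\end{center}

In particular, sub-Gaussian tails are not enough. A bounded law whose density vanishes at a single point can be worse than a heavy-tailed law.

\subsection{Binary labels}
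The last row of the table has a simple witness. Let $k=1$ and $m=0$, let $\xi$ be uniform on $\{\pm1\}^N$, and let the features be all sign vectors. The weight $1/(1+\lambda)$ on the feature equal to $y$ satisfies~\eqref{eq:kkt}. Its excess risk is $1/(2(1+\lambda))$ for every $N$.

The guarantee can be restored by adding an independent $\mathcal N(0,1)$ variable to each $\pm1$ label before training. This leaves $m$ unchanged, and Theorem~\ref{thm:tail}(a) then applies with $\sigma^2=1+2\sqrt e<4.3$. To see this, let $\pi$ be the probability of the label $+1$, and let $\varphi$ be the standard normal density. The perturbed label has density $p(a)=\pi\varphi(a-1)+(1-\pi)\varphi(a+1)$. At the corresponding centered point, $T$ equals
\[
p(a)+2\pi(1-\pi)\int_{-1}^1\varphi(a-b)\,db .
\]
For $|b|\le1$ we have $\varphi(a-b)\le\sqrt e\,\varphi(a-1)^{(1+b)/2}\varphi(a+1)^{(1-b)/2}$. By the weighted AM--GM inequality, the integral is at most $\sqrt e\,(\varphi(a-1)+\varphi(a+1))$. Hence $T\le(1+2\sqrt e)p$.

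\subsection{A small gap is not a certificate}
Let $k=1$, $m=0$ and $\xi\sim\mathcal N(0,I)$. Let the features form a net of the sphere of radius $\sqrt N$. As the net is refined, both the primal optimum and $D_y(-\lambda y/(1+\lambda))$ tend to $\lambda\|y\|^2/(2N(1+\lambda))$. The duality gap therefore tends to zero. The excess risk of the best subset tends to $\|y\|^2/(2N(1+\lambda))$, which is of constant order. Theorem~\ref{thm:tail}(a) thus needs the gap to be exactly zero, and $K_\infty$ cannot be replaced by $k$ on the strength of a small gap alone.

\section{Conclusion}\label{sec:conclusion}
A sparse saddle point protects against overfitting to a degree set by the Stein profile of the noise. For a bounded Stein kernel, a certified support costs no more, in order, than a support fixed in advance.

Three points remain open. For unbounded kernels, the two sides of Theorem~\ref{thm:rate} match only up to a factor of order $k$. Our lower bounds use exponentially many strongly correlated features, so better rates are possible when $d$ is limited. Finally, our risk is measured on fresh labels at the same design points, and we make no claim about fresh design points.

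\appendix
\section{Technical Proofs}\label{app}

We use two elementary facts about a noise law $\nu$. First, for measurable $\rho:\R\to[0,1]$, Fubini's theorem and centering give
\begin{equation}\label{eq:stein}
\int x\Big(\int_0^x\rho(a)\,da\Big)\nu(dx)=\int\rho(a)T(a)\,da .
\end{equation}
In particular, $\int T=\Var(\nu)<\infty$.

Second, we may remove from any set $E$ a Lebesgue-null set that carries the singular part of $\nu$, without changing $\int_ET$. On what remains, $\nu$ has density $F'$, so the set can be cut into pieces of prescribed $\nu$-measure. Hence
\begin{equation}\label{eq:split}
\Psi_\nu(j\epsilon)\le j\,\Psi_\nu(\epsilon)\qquad(j=1,2,\dots).
\end{equation}

\subsection{An exponential inequality}

The function $u\mapsto\frac12\|\mathrm H_k(u)\|^2=\max_{|S|\le k}\frac12\|u_S\|^2$ is convex. Let $\Omega$ be its conjugate, which is half the squared $k$-support norm. Since $\|u\|^2/d\le\|\mathrm H_k(u)\|^2\le\|u\|^2$, the function $\Omega$ is finite and $\Omega(w)\ge\frac12\|w\|^2$. If $w$ is supported on $S$ with $|S|\le k$, then $\Omega(w)\le\sup_u\{u_S^\top w_S-\frac12\|u_S\|^2\}=\frac12\|w\|^2$. Thus
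\[
Q_y(w)=\frac1{2N}\|y-X^\top w\|^2+\lambda\Omega(w)
\]
is convex and coercive, and it agrees with $P_y$ on $k$-sparse vectors. By Fenchel duality, $\min Q_y=\max D_y$.

Let $\hat w_y$ minimize $Q_y$, and put $u(y)=X^\top\hat w_y$. Since $NQ_y(w)-\frac12\|X^\top w\|^2$ is convex,
\begin{equation}\label{eq:growth}
N\big(Q_y(w)-\min Q_y\big)\ge\tfrac12\|X^\top w-u(y)\|^2\qquad\text{for all }w .
\end{equation}
So $u(y)$ does not depend on the minimizer. Equality in the Fenchel--Young inequality shows that the dual maximizer is $u(y)-y$.

For $y=m+\xi$, define
\[
f(\xi)=u(y)-u(m),\qquad \Delta(\xi)=N\big(Q_m(\hat w_y)-\min Q_m\big).
\]
Let $K(\xi)$ be the least number of features whose span contains $u(y)$. The difference $N(Q_m(w)-Q_y(w))$ equals $\xi^\top X^\top w$ plus a constant, so $\Delta$ does not depend on the minimizer either. Note that $f$, $\Delta$ and $K$ are deterministic functions of $\xi$.

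\begin{lemma}\label{lem:relax}
The map $f$ is $1$-Lipschitz, $\Delta\ge\frac12\|f\|^2$, and $\xi^\top f\ge\Delta+\frac12\|f\|^2$. If $(\bar w,\bar\alpha)$ is a sparse saddle point, then $\bar w$ minimizes $Q_y$, $K\le k$, and
\[
N\ex(\bar w)=\Delta-N\Big(\min_{\|w\|_0\le k}P_m(w)-\min Q_m\Big)\le\Delta .
\]
\end{lemma}
\begin{proof}
For any $y$ and $y'$,
\[
(y-y')^\top(u(y)-u(y'))=N\big(Q_{y'}(\hat w_y)-\min Q_{y'}\big)+N\big(Q_y(\hat w_{y'})-\min Q_y\big).
\]
By~\eqref{eq:growth}, each term on the right is at least $\frac12\|u(y)-u(y')\|^2$. The Cauchy--Schwarz inequality gives the Lipschitz bound, and $y'=m$ gives the other two inequalities. At a saddle point, $Q_y(\bar w)=P_y(\bar w)=D_y(\bar\alpha)\le\min Q_y$. We may therefore take $\hat w_y=\bar w$, and the remaining claims follow.
\end{proof}

The next lemma is the one-dimensional moment map of~\cite{cek,fathi}. We include a proof that allows atoms.

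\begin{lemma}\label{lem:moment}
If $s(\nu)\le\sigma^2$, there is a differentiable $\psi:\R\to\R$ such that $\psi'$ is $\sigma^2$-Lipschitz, $e^{-\psi}$ is a probability density, and $\psi'(V)$ has law $\nu$ when $V$ has density $e^{-\psi}$.
\end{lemma}
\begin{proof}
Let $q(p)=\inf\{a:F(a)\ge p\}$ and $J(p)=\int_p^1q$. The function $J$ is concave and positive on $(0,1)$, and it vanishes at both ends. Also $T(a)=J(F(a))$.

The map $v(p)=\int_{1/2}^p1/J$ is a $C^1$ diffeomorphism from $(0,1)$ onto an open interval $I$. Call its inverse $p(v)$, and put $\psi(v)=-\ln J(p(v))$. Then $p'(v)=e^{-\psi(v)}$. So $V=v(U)$ has density $e^{-\psi}$ when $U$ is uniform on $(0,1)$. Moreover, $\psi$ is locally Lipschitz, with $\psi'(v)=q(p(v))$ a.e.

Fix $p_1<p_2$. For $q(p_1)\le a<q(p_2)$ we have $p_1\le F(a)<p_2$. On this range, $v(F(a))$ is nondecreasing, with derivative $F'(a)/T(a)\ge\sigma^{-2}$ a.e. Therefore
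\[
q(p_2)-q(p_1)\le\sigma^2\big(v(p_2)-v(p_1)\big).
\]
Hence $\psi'=q\circ p$ everywhere on $I$, and it is $\sigma^2$-Lipschitz. Since $\psi\to\infty$ at both ends of $I$, we must have $I=\R$. Finally, $\psi'(V)=q(U)$ has law $\nu$.
\end{proof}

\begin{lemma}\label{lem:exp}
Suppose the law of each $\xi_i$ has Stein constant at most $\sigma^2$. Then, for every $\theta\in(0,1)$,
\[
\E\Big[(1-\theta)^{K}\exp\Big(\frac{\theta\Delta+\frac12\theta(1-\theta)\|f\|^2}{\sigma^2}\Big)\Big]\le1 .
\]
\end{lemma}
\begin{proof}
Take $\psi_i$ from Lemma~\ref{lem:moment} and put $\psi(v)=\sum_i\psi_i(v_i)$. We may assume $\xi=\nabla\psi(V)$, where $V$ has density $e^{-\psi}$ on $\R^N$. The map $\zeta(v)=\theta\sigma^{-2}f(\nabla\psi(v))$ is $\theta$-Lipschitz, so $v\mapsto v-\zeta(v)$ is injective. The area formula for Lipschitz maps~\cite{eg} gives
\begin{equation}\label{eq:area}
\int e^{-\psi(v-\zeta(v))}\,|\det(I-\nabla\zeta(v))|\,dv\le1 .
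\end{equation}

The derivative of a Lipschitz function vanishes a.e.\ on any level set~\cite{eg}. Fix a set $S$ of features. Where $u(m+\nabla\psi(v))$ lies in their span, $(I-\Pi_S)\zeta(v)$ is constant. Hence $\nabla\zeta$ has rank at most $|S|$ a.e.\ on that set. There are finitely many $S$, so a.e.\ the rank of $\nabla\zeta(v)$ is at most $K(\nabla\psi(v))$. All eigenvalues of $\nabla\zeta$ have modulus at most $\theta$. It follows that $|\det(I-\nabla\zeta)|\ge(1-\theta)^K$ a.e.

By the smoothness of $\psi$ and Lemma~\ref{lem:relax}, with $\xi=\nabla\psi(v)$,
\[
\psi(v)-\psi(v-\zeta)\ge\xi^\top\zeta-\frac{\sigma^2}2\|\zeta\|^2
\ge\frac{\theta\Delta+\frac12\theta(1-\theta)\|f\|^2}{\sigma^2}.
\]
Substituting both bounds in~\eqref{eq:area} proves the lemma.
\end{proof}

\subsection{Proof of the upper bounds in Theorems~\ref{thm:rate} and~\ref{thm:tail}}\label{app:upper}

Let $\mathcal S$ be the event that a sparse saddle point exists. We use the standard gamma tail bound. If $\E[\one_{\mathcal S}e^{\theta U}]\le(1-\theta)^{-r}$ for all $\theta\in(0,1)$, then
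\begin{equation}\label{eq:gamma}
\PP\big(\mathcal S,\ U>r+\sqrt{2rz}+z\big)\le e^{-z}.
\end{equation}
Indeed, $-\ln(1-\theta)\le\theta+\theta^2/(2(1-\theta))$, and Markov's inequality with $\theta/(1-\theta)=\sqrt{2z/r}$ gives the claim.

\begin{proof}[Proof of Theorem~\ref{thm:tail}(a)]
On $\mathcal S$ we have $K\le k$ and $N\exsp\le\Delta$. By Lemma~\ref{lem:exp}, we may apply~\eqref{eq:gamma} with $U=\Delta/\sigma^2$ and $r=k$.
\end{proof}

For a general law, we truncate its Stein kernel and change measure.

\begin{lemma}\label{lem:trunc}
Let $s>0$ and $\eta=\int(T-sF')_+$. There are a noise law $\tilde\nu$ and a function $\Lambda\ge0$ such that
\[
s(\tilde\nu)\le s,\qquad \int\Lambda\,d\nu\le\eta,\qquad e^{-\Lambda/s}\,\nu\le e^{\eta/s}\,\tilde\nu .
\]
\end{lemma}
\begin{proof}
Put $\rho=(1-sF'/T)_+$ where $T>0$, and $\rho=0$ elsewhere. Let $\Lambda(x)=\int_0^xa\rho(a)\,da$. Then $0\le\Lambda(x)\le x\int_0^x\rho$, so~\eqref{eq:stein} gives $\int\Lambda\,d\nu\le\int\rho T=\eta$. Define
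\[
\nu_1(da)=e^{-\Lambda(a)/s}\big(\nu(da)+s^{-1}\rho(a)T(a)\,da\big),\qquad T_1=e^{-\Lambda/s}\,T .
\]
Since $dT=-a\,\nu(da)$ and $\Lambda$ is locally Lipschitz, the product rule gives $dT_1=-a\,\nu_1(da)$. The function $T_1$ vanishes at $\pm\infty$. So $\nu_1$ is centered and $T_1(a)=\int_{(a,\infty)}x\,\nu_1(dx)$. Its second moment is $\int T_1$, which is finite and positive.

The absolutely continuous part of $\nu_1$ has density $e^{-\Lambda/s}\max\{F',T/s\}\ge T_1/s$. The total mass of $\nu_1$ is at most $1+\eta/s\le e^{\eta/s}$. Normalizing $\nu_1$ gives $\tilde\nu$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:rate}]
Put $\epsilon=k/N$ and $s=\Psi_\nu(\epsilon)/\epsilon$, which is positive by~\eqref{eq:split}. Let $E$ be the set $\{T>sF'\}$, less a Lebesgue-null set carrying the singular part of $\nu$. If $\nu(E)>\epsilon$, then a subset of $E$ of $\nu$-measure $\epsilon$ would have $\int T>s\epsilon=\Psi_\nu(\epsilon)$, a contradiction. So $\nu(E)\le\epsilon$, and $\eta\le\int_ET\le\Psi_\nu(\epsilon)$.

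Apply Lemma~\ref{lem:exp} to i.i.d.\ noise with law $\tilde\nu$, taking $\theta=1/2$. By Lemma~\ref{lem:trunc}, under the original law we have $\E e^Y\le1$, where
\[
Y=\frac1s\Big(\frac\Delta2-\sum_{i=1}^N\Lambda(\xi_i)-N\eta\Big)-K\ln2 .
\]
Since $Y\le e^{Y-1}$, Lemma~\ref{lem:relax} gives
\[
N\exsp\le2s\big(k\ln2+e^{Y-1}\big)+2\sum_{i=1}^N\Lambda(\xi_i)+2N\eta
\]
on $\mathcal S$. Off $\mathcal S$ the left side is zero, so the inequality holds there too. Taking expectations,
\[
N\,\E[\exsp]\le2sk(\ln2+1/e)+4N\eta\le7N\Psi_\nu(k/N).
\]
The last inequality of the theorem is~\eqref{eq:split}.
\end{proof}

\subsection{Proof of the lower bounds in Theorems~\ref{thm:rate} and~\ref{thm:tail}}\label{app:lower}

Put $n=N-k$. Sums over $i$ in this subsection run from $1$ to $n$. Call a set \emph{elementary} if it is a finite union of compact intervals. For an elementary set $E$, define
\[
g_E(x)=\int_0^x\one_E,\qquad G_E(x)=\int_0^xg_E,
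\]
\[
A_E(x)=xg_E(x)-G_E(x)=\int_0^xa\one_E(a)\,da,\qquad
B_E(x)=G_E(x)-\tfrac12g_E(x)^2=\int_0^xg_E\one_{E^c}.
\]
The functions $G_E$, $A_E$ and $B_E$ are nonnegative. We construct a design that fits $g_E(\xi_i)$ to the $i$-th label and has a saddle point whenever the noise avoids $E$. One extra feature, which is better in population by a further amount $b$, increases the excess risk.

\begin{lemma}\label{lem:embed}
Let $E$ be elementary and $b\in\R$. There are instances $(X_L,m_L)$, indexed by $L>0$, with the following property. For every $\xi\in\R^N$ such that $\xi_1,\dots,\xi_n\notin E$ and $\sum_iB_E(\xi_i)>b$,
\[
\liminf_{L\to\infty}N\exsp\ge b+\sum_iA_E(\xi_i).
\]
\end{lemma}
\begin{proof}
We drop the subscript $E$.

\emph{A finite set of fits.} Each $x\in(E^c)^n$ generates a pair
\[
v=(g(x_i))_{i\le n},\qquad c=\sum_i\big(A(x_i)-\tfrac12g(x_i)^2\big).
\]
The functions $g$ and $A$ are constant on each of the finitely many components of $E^c$, and $g(a)=g(a')$ implies $A(a)=A(a')$. So there are finitely many pairs, and $v$ determines $c$. Let $\mathcal V$ consist of these pairs together with $(0,-b)$.

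Let $(v,c)$ be the pair generated by $\xi'=(\xi_1,\dots,\xi_n)$. We claim that every other $(v',c')\in\mathcal V$ satisfies
\begin{equation}\label{eq:strict}
(\xi'-v)^\top(v-v')-c+c'>0 .
\end{equation}
For $(0,-b)$, the left side is $\sum_iB(\xi_i)-b>0$. For a pair generated by $x$, it equals
\[
\sum_i\Big[G(\xi_i)-G(x_i)-g(x_i)(\xi_i-x_i)-\tfrac12\big(g(\xi_i)-g(x_i)\big)^2\Big]
=\sum_i\int_{x_i}^{\xi_i}\big(g-g(x_i)\big)\one_{E^c}.
\]
Each integral is nonnegative because $g$ is nondecreasing. It is positive if $g(\xi_i)\ne g(x_i)$, because a neighborhood of $\xi_i$ lies in $E^c$. This proves~\eqref{eq:strict}.

\emph{The instance.} Write $\R^N=\R^n\times\R\times\R^{k-1}$, and set $m_L=(0,\,2L,\,4L\one)$. Up to the common factor $\sqrt{\lambda N}$, the features are the last $k-1$ coordinate vectors and the vectors
\[
a_{v',c'}=\big(v'/L,\ 1-c'/L^2,\ 0\big),\qquad(v',c')\in\mathcal V .
\]
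Denote these unscaled features by $a_j$, and put $\omega=\sqrt{\lambda N}\,w$ and $r=y-\sum_j\omega_ja_j$. Then $NP_y=\frac12\|r\|^2+\frac12\|\omega\|^2$, and~\eqref{eq:kkt} reads $\omega=\mathrm H_k((a_j^\top r)_j)$.

\emph{The saddle point.} Fix $\xi$ and let $L\to\infty$. Take the ridge solution on the support formed by $a_{v,c}$ and the $k-1$ coordinate vectors. It satisfies $\omega_j=a_j^\top r$ on this support. These $k$ features are orthogonal. So the coordinate vectors have weights $2L+O(1)$, and $a_{v,c}$ has weight $a_{v,c}^\top y/(1+\|a_{v,c}\|^2)=L+O(1)$.

The first $n$ entries of $r$ therefore tend to $\xi'-v$, and its next entry is $L+O(1)$. Hence $a_{v',c'}^\top r=L+O(1)$ for every pair, and $L(a_{v,c}-a_{v',c'})^\top r$ tends to the left side of~\eqref{eq:strict}. For large $L$, the chosen support thus carries the $k$ largest values of $|a_j^\top r|$, and~\eqref{eq:kkt} holds.

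\emph{The excess risk.} Consider the support formed by $a_{v',c'}$ and the coordinate vectors. Up to a term that does not depend on the pair, the minimum of $NP_{m_L}$ on it is
\[
-\frac{(a_{v',c'}^\top m_L)^2}{2(1+\|a_{v',c'}\|^2)}
=-\frac{2L^2(1-c'/L^2)^2}{1+(1-c'/L^2)^2+\|v'\|^2/L^2}
=-L^2+c'+\tfrac12\|v'\|^2+o(1).
\]
Comparing $(v,c)$ with $(0,-b)$ gives $N\exsp\ge b+c+\frac12\|v\|^2+o(1)=b+\sum_iA(\xi_i)+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(b)]
Since $s_0<s(\nu)$, there is a point $a$ at which $F$ is differentiable and $T(a)>s_0F'(a)$. Choose $\ell>0$ and $\beta>0$ such that
\[
\ell F'(a)<z,\qquad \ell T(a)-2\beta>s_0z .
\]
Take $E=[a,a+\ell/n]$ and $b=n\,\E B_E(\xi_1)-\beta$. As $n\to\infty$, the probability that $\xi_1,\dots,\xi_n\notin E$ tends to $e^{-\ell F'(a)}>\delta$.

Both $A_E(x)$ and $B_E(x)$ lie in $[0,\ell|x|/n]$. So $\sum_iA_E(\xi_i)$ and $\sum_iB_E(\xi_i)$ have variance $O(1/n)$. By~\eqref{eq:stein}, their means add up to $n\int_ET-O(\ell^2/n)$. This tends to $\ell T(a)$ because $T$ is right-continuous. With probability tending to one, therefore,
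\[
\sum_iB_E(\xi_i)>b,\qquad b+\sum_iA_E(\xi_i)\ge\ell T(a)-2\beta>s_0z .
\]
For each large $n$, Lemma~\ref{lem:embed} and Fatou's lemma now give an $L$ with $\PP(N\exsp>s_0z)>\delta$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rate}]
Write $\mathcal R=\mathcal R_\nu(N,k)$, and note that $N\le2n$.

First take $d=k$ and $m=0$, with features $Le_1,\dots,Le_k$. The sparsity constraint is vacuous, so a saddle point always exists. A direct computation gives $N\E[\exsp]=\frac12k\Var(\nu)L^2/(L^2+\lambda N)$. Letting $L\to\infty$ yields $\mathcal R\ge k\Var(\nu)/(2N)$. The other bound takes three steps.

\emph{Step 1: thinning.} Let $E$ be elementary, with nondegenerate intervals. Cut each interval into many nearly equal pieces, at points that are not atoms of $\nu$. Assign the closed pieces alternately to sets $E_1$ and $E_2$. The cuts can be refined so that $g_{E_j}\to g_E/2$ uniformly for $j=1,2$. Then, pointwise,
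\[
A_{E_j}\to A_E/2,\qquad B_{E_j}\to G_E/2-g_E^2/8\ge G_E/4 .
\]
Let $\mathcal A$ be the event that at most one of $\xi_1,\dots,\xi_n$ lies in $E$. On $\mathcal A$, almost surely one of $E_1$ and $E_2$ contains none of them. Apply Lemma~\ref{lem:embed} to both sets and add the results. Since $\exsp\ge0$, we may use Fatou's lemma, first in $L$ and then along the refinement. For every $b\in\R$ this gives
\begin{equation}\label{eq:master}
2N\mathcal R\ge\E\Big[\Big(b+\frac12\sum_iA_E(\xi_i)\Big)_+\one_{\mathcal A}\,\one\Big\{\sum_iG_E(\xi_i)>4b\Big\}\Big].
\end{equation}

\emph{Step 2: the term $A_E$ and the tails.} Suppose $\nu(E)\le1/n$, and let $b\uparrow0$ in~\eqref{eq:master}. The event $\mathcal A$ holds whenever all of $\xi_1,\dots,\xi_n$ other than $\xi_i$ avoid $E$. That event is independent of $\xi_i$ and has probability at least $1/e$. So $2N\mathcal R\ge n\,\E A_E(\xi_1)/(2e)$, and
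\begin{equation}\label{eq:A}
\E A_E(\xi_1)\le22\,\mathcal R .
\end{equation}
Let $q_+=\inf\{a\ge0:\nu((a,\infty))\le1/(2n)\}$, and define $q_-\le0$ symmetrically. Let $\hat\xi_i$ be $\xi_i$ clipped to $[q_-,q_+]$. The complement of this interval has $\nu$-measure at most $1/n$. Letting $E$ increase to that complement in~\eqref{eq:A} gives
\begin{equation}\label{eq:tails}
\tfrac12\,\E\big[\xi_1^2-\hat\xi_1^2\big]\le22\,\mathcal R .
\end{equation}

\emph{Step 3: the term $G_E$.} Suppose $\nu(E)\le1/(4n)$, and put $Z=\sum_iG_E(\hat\xi_i)\le\sum_iG_E(\xi_i)$. On $[q_-,q_+]$, the function $G_E$ is largest at an endpoint, and $G_E(0)=0$. The variable $\hat\xi_1$ equals each nonzero endpoint with probability at least $1/(2n)$. Hence $G_E(\hat\xi_i)\le2\,\E Z$, and so $\E Z^2\le3(\E Z)^2$.

If $\E Z>0$, the Paley--Zygmund inequality gives $\PP(Z>\E Z/2)\ge1/12$. Also $\PP(\mathcal A^c)\le\binom n2\nu(E)^2\le1/32$. Since $1/12-1/32>1/20$, taking $b=\E Z/8$ in~\eqref{eq:master} yields $2N\mathcal R\ge\E Z/160$. Thus
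\begin{equation}\label{eq:G}
\E G_E(\hat\xi_1)\le640\,\mathcal R,
\end{equation}
which is trivially true if $\E Z=0$.

Since $|g_E(x)|\le|x|$, we have $G_E(\xi_1)\le G_E(\hat\xi_1)+\frac12(\xi_1^2-\hat\xi_1^2)$. Combining~\eqref{eq:stein} with~\eqref{eq:A}--\eqref{eq:G},
\[
\int_ET=\E A_E(\xi_1)+\E G_E(\xi_1)\le684\,\mathcal R .
\]
A compact set of $\nu$-measure at most $1/(5n)$ has an elementary closed neighborhood of $\nu$-measure at most $1/(4n)$. By inner regularity of the measure $T(a)\,da$, it follows that $\Psi_\nu(1/(5n))\le684\,\mathcal R$. Finally, \eqref{eq:split} gives $\Psi_\nu(1/N)\le\Psi_\nu(1/n)\le3420\,\mathcal R$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:iff} and~\ref{cor:posi}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
By Theorem~\ref{thm:rate}, we may replace $\mathcal R_\nu(N,k)$ by $\Psi_\nu(1/N)$.

(a) We have $\Psi_\nu(\epsilon)\to0$ as $\epsilon\to0$ exactly when the finite measure $T(a)\,da$ is absolutely continuous with respect to $\nu$. This means that $F'>0$ a.e.\ on $\{T>0\}$. Up to its endpoints, that set is the convex hull of the support.

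(b) If $s(\nu)<\infty$, then $\Psi_\nu(\epsilon)\le s(\nu)\epsilon$. Conversely, suppose $\Psi_\nu(1/N)\le C/N$ for all large $N$. By~\eqref{eq:split}, $\Psi_\nu(\epsilon)\le C\lceil N\epsilon\rceil/N\to C\epsilon$ for every $\epsilon>0$. So $\int_ET\le C\nu(E)$ for all Borel $E$, which gives $T\le CF'$ a.e.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:posi}]
The vector $\bar w$ is the ridge solution on $S$. So $X^\top\bar w=W_Sy$, where $W_S=X_S^\top(X_SX_S^\top+\lambda NI)^{-1}X_S$. Put $h=W_S\xi$. Let $w_S$ minimize $P_m$ among vectors supported on $S$, so that $X^\top w_S=W_Sm$.

The reflection $w'=2w_S-\bar w$ is $k$-sparse. It satisfies $P_m(w')=P_m(\bar w)$ and $X^\top w'=u(y)-2h$. Applying~\eqref{eq:growth} at $m$ gives $\Delta\ge\frac12\|f-2h\|^2$. Hence
\[
\Delta+\tfrac12\|f\|^2\ge\tfrac12\|f-2h\|^2+\tfrac12\|f\|^2\ge\|h\|^2 .
\]
Since $\Delta\ge\frac12\|f\|^2$, we also have $\Delta\ge\frac12\|h\|^2$. With $\theta'=2\theta-\theta^2$, it follows that
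\[
\theta\Delta+\tfrac12\theta(1-\theta)\|f\|^2
=\theta^2\Delta+\theta(1-\theta)\big(\Delta+\tfrac12\|f\|^2\big)\ge\tfrac12\theta'\|h\|^2 .
\]
Moreover, $(1-\theta)^k=(1-\theta')^{k/2}$, and $\theta'$ ranges over $(0,1)$. Let $U$ be the largest value of $\|h\|^2/(2\sigma^2)$ over the supports of saddle points. Lemma~\ref{lem:exp} and~\eqref{eq:gamma} with $r=k/2$ show that, with probability at least $1-\delta$, every such support satisfies $\|h\|^2\le\sigma^2(k+2\sqrt{kz}+2z)$.

On the range of $\Pi_S$, the eigenvalues of $W_S$ are at least $\kappa_S/(\kappa_S+\lambda)$. Therefore $\|\Pi_S\xi\|\le(1+\lambda/\kappa_S)\|h\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diht}}\label{app:diht}

\begin{proof}
Fix $y$. We first show that $\alpha^{(t)}$ converges to the dual maximizer $\bar\alpha=u(y)-y$. The argument is that of~\cite{diht}, adapted to an unbounded dual domain.

Put $h_t=\|\alpha^{(t)}-\bar\alpha\|$. The function $ND_y$ is $1$-strongly concave, and $g_t=X^\top w^{(t)}-y-\alpha^{(t)}$ is a super-gradient of it at $\alpha^{(t)}$. So $g_t^\top(\alpha^{(t)}-\bar\alpha)\le-h_t^2$. Also $\|g_t\|^2\le C(1+h_t^2)$ for a constant $C$ that depends only on the data and $\lambda$. Hence
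\[
h_{t+1}^2\le\Big(1-\frac2{t+1}\Big)h_t^2+\frac{C(1+h_t^2)}{(t+1)^2}.
\]
For $t+1\ge C$ this gives $(t+1)h_{t+1}^2\le th_t^2+C/(t+1)$, so $h_t\to0$.

By~\eqref{eq:diht}, $\alpha^{(M)}+y=\frac1M\sum_{t<M}X^\top w^{(t)}$. Therefore
\begin{equation}\label{eq:avg}
\frac1M\sum_{t<M}X^\top w^{(t)}\to u(y).
\end{equation}
All but finitely many terms of this sum lie in the span of the $K_\infty$ recurrent features. So does the limit, and hence $K\le K_\infty$.

Since $w^{(t)}$ is $k$-sparse and $D_y(\alpha^{(t)})\le Q_y(\hat w_y)$,
\[
\ex(w^{(t)})\le Q_m(w^{(t)})-Q_m(\hat w_y)+\frac\Delta N
\le\epsilon_{PD}^{(t)}+\frac1N\,\xi^\top\big(X^\top w^{(t)}-u(y)\big)+\frac\Delta N .
\]
By~\eqref{eq:avg}, the average of the middle term tends to zero. Finally, Lemma~\ref{lem:exp} with $\theta=1/2$ and Markov's inequality give $\Delta\le2\sigma^2(K\ln2+\ln(1/\delta))$ with probability at least $1-\delta$.
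\end{proof}

\begin{thebibliography}{99}

\bibitem{afs} A.~Argyriou, R.~Foygel and N.~Srebro. Sparse prediction with the $k$-support norm. \emph{NIPS}, 2012.

\bibitem{askari} A.~Askari, A.~d'Aspremont and L.~El Ghaoui. Approximation bounds for sparse programs. arXiv:2102.06742, 2021.

\bibitem{bbn} F.~Bachoc, G.~Blanchard and P.~Neuvial. On the post selection inference constant under restricted isometry properties. \emph{Electronic Journal of Statistics}, 2018.

\bibitem{bz} P.~C. Bellec and C.-H. Zhang. Second order Stein: SURE for SURE and other applications in high-dimensional inference. arXiv:1811.04121, 2018.

\bibitem{berk} R.~Berk, L.~Brown, A.~Buja, K.~Zhang and L.~Zhao. Valid post-selection inference. \emph{Annals of Statistics}, 2013.

\bibitem{cifuentes} D.~Cifuentes and Z.~Li. Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron. arXiv:2603.18215, 2026.

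\bibitem{cek} D.~Cordero-Erausquin and B.~Klartag. Moment measures. \emph{Journal of Functional Analysis}, 2015.

\bibitem{eg} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}, Chapter~3. CRC Press, 1992.

\bibitem{fathi} M.~Fathi. Stein kernels and moment maps. arXiv:1804.04699, 2018.

\bibitem{fgrs} M.~Fathi, L.~Goldstein, G.~Reinert and A.~Saumard. Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. arXiv:2004.01378, 2020.

\bibitem{lm} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 2000.

\bibitem{diht} B.~Liu, X.-T. Yuan, L.~Wang, Q.~Liu and D.~N. Metaxas. Dual iterative hard thresholding: From non-convex sparse minimization to non-smooth concave maximization. arXiv:1703.00119, 2017.

\bibitem{mrd} R.~Mazumder, P.~Radchenko and A.~Dedieu. Subset selection with shrinkage: Sparse linear modeling when the SNR is low. arXiv:1708.03288, 2017.

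\bibitem{pwe} M.~Pilanci, M.~J. Wainwright and L.~El Ghaoui. Sparse learning via Boolean relaxations. \emph{Mathematical Programming}, 2015.

\bibitem{rwy} G.~Raskutti, M.~J. Wainwright and B.~Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Transactions on Information Theory}, 2011.

\bibitem{stein} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 1981.

\bibitem{tibs} R.~J. Tibshirani. Degrees of freedom and model search. arXiv:1402.1920, 2014.

\bibitem{uz} A.~S. \"Ust\"unel and M.~Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.

\bibitem{vdgw} S.~van de Geer and M.~Wainwright. On concentration for (regularized) empirical risk minimization. arXiv:1512.00677, 2015.

\bibitem{yi} S.~Yi and Y.~Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.

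\bibitem{yuanli} X.-T. Yuan and P.~Li. Stability and risk bounds of iterative hard thresholding. arXiv:2203.09413, 2022.

\end{thebibliography}

\end{document}
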